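# LOCAL CERTIFICATES AND UNDECIDABILITY OF CONVEXITY IN CONVEX NON-CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity of a convex non-convex (CNC) model is often proved by rewriting it as a sum of convex functions of a few pixels. We determine the reach of this method for regularizers made of local terms with Lipschitz gradients. On the pixel lattice it certifies every fidelity weight above the exact convexity threshold. On a family of graphs of bounded degree, it succeeds uniformly at every positive distance from the threshold if and only if the family has property A. At the threshold itself no algorithm succeeds in general. For the penalty of Chan, Lanza, Morigi and Sgallari applied to a given finite bank of 3 × 3 filters, convexity for all image sizes is undecidable.

**Key words.** Convex non-convex strategy, convexity conditions, partially separable functions, property A, undecidability, ADMM.

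**1. Introduction.** Non-convex regularizers penalize the boundaries in an image with little regard to their contrast, while convex functionals can be minimized reliably. The CNC strategy seeks both advantages by letting the fidelity term absorb the negative curvature of the regularizer. We consider models of the form

$$\mathcal J(u;\lambda):=\frac{\lambda}{2}\|u-b\|_2^2+\mathcal R(u),\qquad \mathcal R(u):=\sum_x r_x(u|_{S_x}),\qquad u\in\mathbb R^V. \tag{1.1}$$

Here $V$ is a finite set of pixels, $b$ is the observed image, each stencil $S_x$ consists of a few nearby pixels, and each $r_x$ has an $L$-Lipschitz gradient. The amount of non-convexity that can be afforded is measured by the *convexity threshold*

$$\lambda^*:=\min\{\lambda\in\mathbb R:\ \mathcal J(\,\cdot\,;\lambda)\text{ is convex}\}, \tag{1.2}$$

which does not depend on $b$.

In their segmentation model, Chan, Lanza, Morigi and Sgallari [6] bound $\lambda^*$ by sharing the fidelity among three-pixel stencils and making each local term convex. They work within one percent of their bound, and they observe that the argument can be adapted to other discretizations. This raises two questions. Does every convex model admit a proof of this kind? Can one find a condition that is necessary as well as sufficient?

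A *convex decomposition of order $k$* is a representation of $\mathcal J$ as a finite sum of real-valued convex functions, each depending on at most $k$ pixels. Our answers are the following.

- On the pixel lattice, every $\lambda>\lambda^*$ admits a convex decomposition on windows whose size does not depend on the image size (Lemma 3.1 and Theorem 3.2).
- On a family of graphs of bounded degree, the order can be bounded in terms of the stencil radius, $L$ and $\lambda-\lambda^*$ if and only if the family has property A (Theorem 4.5). Meshes of bounded degree and genus have this property. On expanders, one convex term may have to involve a fixed fraction of all pixels.
- For the penalty of [6] applied to a finite bank of rational 3 × 3 filters, given as input, convexity for all image sizes is undecidable (Theorem 5.2). Some such models are strictly convex for every size, yet no fixed window certifies it (Corollary 5.3).
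- On graphs of bounded degree, approximating $\lambda^*$ within a certain constant is NP-hard, again for the penalty of [6] (Theorem 5.4).

**1.1. Related work.** The CNC idea goes back to Blake and Zisserman [4] and Nikolova [22]. Convexity conditions for particular models appear in [6, 15, 18, 24]. For filter banks $A_j$ and penalties with second derivatives at least $-a_j$, the usual sufficient condition is the spectral test

$$\lambda I\succeq\sum_j a_jA_j^TA_j, \tag{1.3}$$

which also underlies learned weakly convex regularizers [13, 20]. We show in Section 6 that it can overestimate $\lambda^*$ by any factor.

Griewank and Toint [14] studied convex decompositions near a point, obtained by exchanging quadratic terms between the given stencils. They tied their existence to chordal sparsity; see also [1]. Our decompositions are global and may use larger windows. Property A was introduced by Yu [26], and its role in localizing linear operators is known [23].

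The positive results below use the shifting technique of approximation algorithms [3] and are elementary. The converse is the harder direction. Its idea was suggested by Mester's example of stochastic domination without an invariant coupling [21].

Deciding convexity of a single quartic polynomial is NP-hard [2], though decidable. Undecidability is known for spectral questions about matrix products [5] and quantum lattice Hamiltonians [7], and checking a tiling along a path is an idea of Kari [16]. The additional difficulty here is that all the matrices must be Hessians of one functional built from a prescribed penalty.

Section 2 constructs regularizers with prescribed Hessians. Sections 3 and 4 treat convex decompositions on lattices and on graphs. Section 5 concerns the decision problem. Examples and conclusions follow in Sections 6 and 7.

**2. Design of regularizers with prescribed curvature.** For $a>0$ and $0<T<T_2$, the penalty of [6], extended evenly to $\mathbb R$, is the $\mathcal C^1$ function determined by $\phi(0)=\phi'(0)=0$ and

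$$\phi''(t;T,T_2,a)=\begin{cases}a(T_2-T)/T & |t|<T,\\ -a & T<|t|<T_2,\\ 0& |t|>T_2.\end{cases} \tag{2.1}$$

A *bank* on $\mathbb R^m$ is a finite sum

$$r(z)=\sum_j\phi(\langle w_j,z\rangle;T_j,T_{2,j},a_j) \tag{2.2}$$

with rational filters $w_j$ and rational parameters. It has a Lipschitz gradient. It is locally quadratic away from finitely many *break hyperplanes*, none of which contains the origin. We will repeatedly use that a function with Lipschitz gradient is convex if and only if its Hessian is positive semidefinite almost everywhere.

Fix an integer $q\ge1$. For $z\in\mathbb R^m$, let $\tau(z)_i$ be the element of $\{1,\dots,q\}$ nearest to $|z_i|$, with ties broken downwards.

LEMMA 2.1. *Let a rational positive semidefinite $m\times m$ matrix $C_p$ be given for every pattern $p\in\{1,\dots,q\}^m$. One can compute a bank $r$ such that*

a) $\nabla^2r=-I-C_p$ *in a neighborhood of each pattern $p$;*

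b) $\nabla^2r(z)\succeq-I-C_{\tau(z)}$ *for every $z$ outside the break hyperplanes.*

We defer the proof to the Appendix.

PROPOSITION 2.2. *Let the stencils $S_x$ be $m$-tuples of pixels, with repetitions allowed, in which every pixel occurs exactly $d$ times altogether. Let $r_x$ be the bank given by Lemma 2.1 for matrices $C_{x,p}$. Then*

$$\lambda^*=d+\max_{\tau\in\{1,\dots,q\}^V}\lambda_{\max}(M_\tau),\qquad v^TM_\tau v:=\sum_x (v|_{S_x})^T\,C_{x,\tau|_{S_x}}\,(v|_{S_x}). \tag{2.3}$$

*Proof.* By a), $\nabla^2\mathcal R=-dI-M_\tau$ near $u=\tau$. By b), $\nabla^2\mathcal R(u)\succeq-dI-M_{\tau(u)}$ for almost every $u$. □

**3. Convexity analysis on the pixel lattice.** For a set $P$ of pixels, $u1_P$ denotes the image equal to $u$ on $P$ and to zero elsewhere. In this section we subtract constants so that $r_x(0)=0$.

LEMMA 3.1. *Suppose that each pixel lies in at most $m$ stencils. Let $\Pi$ be a random partition of $V$ such that each stencil lies in a single block with probability at least $1-\varepsilon$. If*

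$$\lambda\ge\lambda^*+2\varepsilon mL, \tag{3.1}$$

*then $\mathcal J(\,\cdot\,;\lambda)$ is a finite sum of convex functions, each depending only on one stencil or on one possible block of $\Pi$.*

*Proof.* The function $\mathcal J_0(u):=\frac{\lambda^*}{2}\|u\|_2^2+\mathcal R(u)$ is convex, and hence so is $u\mapsto\mathcal J_0(u1_P)$ for every $P$. For $z\in\mathbb R^{S_x}$ put

$$e_x(z):=r_x(z)-\mathbb E\sum_{P\in\Pi}r_x(z1_P). \tag{3.2}$$

For a fixed partition, the sum in (3.2) has an $L$-Lipschitz gradient, because its terms involve disjoint variables. It equals $r_x$ when the stencil lies in one block. Thus $\nabla e_x$ is $2\varepsilon L$-Lipschitz, and $e_x(z)+\varepsilon L\|z\|_2^2$ is convex.

Let $m_i$ be the number of stencils containing pixel $i$. Up to an affine function,

$$\mathcal J(u;\lambda)=\mathbb E\sum_{P\in\Pi}\mathcal J_0(u1_P)+\sum_x\Big(e_x(u|_{S_x})+\varepsilon L\|u|_{S_x}\|_2^2\Big)+\sum_i\Big(\frac{\lambda-\lambda^*}{2}-\varepsilon Lm_i\Big)u_i^2.$$

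The last coefficients are non-negative by (3.1), and the affine function splits pixel by pixel. □

Now let $u$ be an $N\times N$ periodic image, and let $S_x=x+S$ with $S=\{0,\dots,s\}^2$. Suppose that $r_x=r$ for all $x$. We write $\lambda_N^*$ for the threshold and set $\lambda_\infty^*:=\sup_N\lambda_N^*$.

THEOREM 3.2. *Let $r$ have an $L$-Lipschitz gradient, let $\ell>s$, and put $Q=\{0,\dots,\ell-1\}^2$. If*

$$\lambda\ge\lambda^*_{\ell+s}+\frac{4s(s+1)^2L}{\ell}, \tag{3.3}$$

*then there is one convex function $g:\mathbb R^Q\to\mathbb R$ such that, for every $N$, $\mathcal J(u;\lambda)$ equals $\sum_xg(u|_{x+Q})$ up to an affine function. In particular,*

$$\lambda^*_{\ell+s}\le\lambda_\infty^*\le\lambda^*_{\ell+s}+\frac{4s(s+1)^2L}{\ell}, \tag{3.4}$$

*and every $\lambda>\lambda^*_\infty$ satisfies (3.3) for some $\ell$.*

*Proof.* Put $\lambda_0=\lambda^*_{\ell+s}$. For $z\in\mathbb R^Q$, extended by zero to $\mathbb Z^2$, define

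$$\mathcal J_Q(z):=\frac{\lambda_0}{2}\|z\|_2^2+\sum_{y\in\mathbb Z^2}r(z|_{y+S}).$$

No stencil meets two copies of $Q$ repeated with period $\ell+s$. Therefore $\mathcal J_Q$ is the restriction to a subspace of the functional with $N=\ell+s$, $b=0$ and weight $\lambda_0$. Hence it is convex.

Tile $\mathbb Z^2$ by copies of $Q$ with a uniformly random offset. This splits $S$ with probability at most $\varepsilon=2s/\ell$. The function in (3.2) becomes

$$e(z)=r(z)-\ell^{-2}\sum_{y\in\mathbb Z^2}r(z1_{Q-y}),\qquad z\in\mathbb R^S.$$

As in Lemma 3.1, the function

$$g(z):=\ell^{-2}\mathcal J_Q(z)+e(z|_S)+\varepsilon L\|z|_S\|_2^2+\Big(\frac{\lambda-\lambda_0}{2}-\varepsilon L(s+1)^2\Big)z_0^2$$

is convex. Summed over all translates of a periodic image, its first term gives $\frac{\lambda_0}{2}\|u\|_2^2+\sum_x(r-e)(u|_{x+S})$. The whole sum is therefore $\frac\lambda2\|u\|_2^2+\mathcal R(u)$. □

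For a bank, $\lambda_N^*$ can be computed by examining finitely many polyhedral cells. Thus (3.4) determines $\lambda^*_\infty$ to any prescribed accuracy.

Both results remain valid if local terms $c|\langle w,u\rangle-t|$ with $c\ge0$ are added. Such terms are convex and have zero Hessian almost everywhere, so they do not change the threshold.

**3.1. Applying ADMM to the decomposed model.** Suppose that $\lambda>\lambda^*$ and $\mathcal J=\sum_jg_j(u|_{W_j})$, with convex $g_j$ and windows $W_j$ covering $V$. Minimizing $\mathcal J$ amounts to

$$\min_{u,t}\ \sum_jg_j(t_j)\qquad\text{subject to}\quad t_j=u|_{W_j}\ \text{ for all } j. \tag{3.5}$$

The map $u\mapsto(u|_{W_j})_j$ is injective, the $g_j$ are finite, and a minimizer exists. By [9, Theorem 8], the alternating direction method of multipliers (ADMM) for (3.5) converges to the minimizer for every positive penalty parameter. At the price of larger local subproblems, the models covered above therefore need no convergence analysis of their own.

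**4. Convexity analysis on graphs.** Models on surfaces and nonlocal models replace the lattice by a finite graph $G=(V,E)$. We take as stencils the balls $B_s(x)$ of radius $s$ in the graph distance. All degrees are at most $\Delta$.

DEFINITION 4.1. *A family $\mathcal G$ of such graphs has property A if for every $\varepsilon>0$ there is $k$ with the following property. Each $G\in\mathcal G$ has a random partition into connected blocks of at most $k$ vertices which cuts any given edge with probability at most $\varepsilon$.*

For bounded degree this is one of the equivalent forms of Yu's property [10, 11, 23], and it is the only form we use. It holds for lattices of fixed dimension and for bounded-degree graphs of bounded genus [17].

The converse of Lemma 3.1 takes three steps. Failure of property A yields expanding edge weights. These give a linear inequality satisfied by all convex functions of few variables. We then build a local, strongly convex functional which violates that inequality.

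For weights $\omega:E\to[0,\infty)$, let $d_\omega(x)$ be the total weight of the edges at $x$, and put $\operatorname{vol}(U)=\sum_{x\in U}d_\omega(x)$. Let $\partial U$ be the set of edges with exactly one endpoint in $U$. We call $\omega$ *$(\varepsilon,k)$-expanding* if $\omega\not\equiv0$ and

$$\omega(\partial U)\ge\varepsilon\operatorname{vol}(U)\qquad\text{whenever }|U|\le k. \tag{4.1}$$

LEMMA 4.2. *If $G$ has no $(\varepsilon,k)$-expanding weights, then it has a random partition into connected blocks of at most $k$ vertices which cuts each edge with probability at most $2\varepsilon$.*

The argument is a known one (compare [10, 11]) and is recalled in the Appendix.

For $g:\mathbb R^V\to\mathbb R$ and $U\subset V$, let $g[U]$ be the average of $g(u)-g(0)$ over all $u\in\{-1,0,1\}^V$ with support exactly $U$.

LEMMA 4.3. *Let $0<\varepsilon<1$ and let $\omega$ be $(\varepsilon,(\Delta+1)k)$-expanding. Every function $g$ with a convex decomposition of order $k$ satisfies*

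$$\sum_{\{x,y\}\in E}\omega_{xy}\,g[\{x,y\}]\ \le\ \frac{1-\varepsilon}{2}\sum_{x\in V}d_\omega(x)\,g[B_1(x)]. \tag{4.2}$$

*Proof.* By linearity we may assume that $g$ is convex and depends only on a set $W$ of at most $k$ vertices. Jensen's inequality, applied to the additional random signs, gives

$$0\le g[U]\le g[U']\qquad\text{for }U\subset U'.$$

Put $\alpha_x=g[B_1(x)]$. Then $g[\{x,y\}]\le\min(\alpha_x,\alpha_y)$ on every edge. Moreover, $\alpha_x=0$ unless $B_1(x)$ meets $W$. So for $t\ge0$ the set $U_t=\{x:\alpha_x>t\}$ has at most $(\Delta+1)k$ elements. By (4.1), the edges inside $U_t$ have total weight

$$\tfrac12\big(\operatorname{vol}(U_t)-\omega(\partial U_t)\big)\le\tfrac{1-\varepsilon}{2}\operatorname{vol}(U_t).$$

Integration over $t\ge0$ gives (4.2). □

To violate (4.2), a functional should charge almost the same amount for a ball of radius one as for an edge. We call a non-empty set of vertices *small* if its diameter in $G$ is at most two.

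LEMMA 4.4. *For every $\Delta$ and $\eta>0$ there is $L$ such that every graph of degree at most $\Delta$ carries a function $F=\sum_xf_x$ with these properties:*

a) *$f_x$ depends only on $B_4(x)$ and has an $L$-Lipschitz gradient;*

b) *$F-\frac\eta2\|\cdot\|_2^2$ is convex;*

c) *$1\le F[U]\le1+\eta|U|$ for every small set $U$.*

*Proof.* We first construct a monotone local set function. Divide $U\subset V$ into *clusters*, the connected components obtained by joining points of $U$ at distance at most two. Give a cluster $C$ the value $\gamma(C)=1$ if it is small, and $\gamma(C)=|C|$ otherwise. Let $\Gamma(U)$ be the sum of these values.

Adding a vertex $x$ to $U$ merges $x$ with some clusters $C_1,\dots,C_j$ into a cluster $C$. If $C$ is small, then $j\le1$ and the old cluster, if any, was small. If $C$ is not small, then $\gamma(C)=|C|\ge\sum_i\gamma(C_i)$. In both cases $\Gamma$ does not decrease.

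Write $\Gamma=\sum_x\Gamma_x$, where $\Gamma_x(U)=\gamma(C)/|C|$ if $x$ lies in the cluster $C$, and $\Gamma_x(U)=0$ if $x\notin U$. For $x\in U$, put $C_0=U\cap B_2(x)$. The cluster of $x$ is small exactly when $C_0$ is small and no other point of $U$ is within distance two of $C_0$. In that case the cluster is $C_0$. Hence $\Gamma_x$ depends only on $U\cap B_4(x)$.

Extend $\Gamma_x$ and $\Gamma$ multilinearly to $[0,1]^V$. Each $\Gamma_x$ takes values in $[0,1]$, so its first and second partial derivatives are bounded in absolute value by 1 and 2. Let $m=m(\Delta)$ bound the size of a ball of radius four, and put $K=2m^2$. Using monotonicity, we obtain on the cube

$$0\le\partial_i\Gamma\le K,\qquad \|\nabla^2\Gamma\|_2\le K. \tag{4.3}$$

Next we turn monotonicity into convexity by a change of variable. For $0<\rho<1$ define the Lipschitz function

$$\theta(t)=\begin{cases}t/(1-t)&0\le t\le1-\rho,\\ (1-\rho)(1-t)/\rho^2&1-\rho\le t\le1,\\ 0&t\ge1,\end{cases}$$

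and set

$$Z=\int_0^1\theta,\qquad h(t)=\frac1Z\int_0^{|t|}\theta.$$

Then $h:\mathbb R\to[0,1]$ has a bounded Lipschitz derivative, with $h(0)=0$ and $h(\pm1)=1$. Also $Z\ge\log(1/\rho)-1$. On $[0,1]$ we have $(1-t)\theta(t)\le1$, and $h''$ is negative only on $(1-\rho,1)$. Writing $(h'')_-=\max(-h'',0)$, we get

$$\int_0^1(1-t)\,h'(t)^2\,dt\le\frac1Z,\qquad\int_0^1(1-t)\,(h'')_-(t)\,dt\le\frac1{2Z}. \tag{4.4}$$

Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and

$$\psi''=\eta+K\big(h'^2+(h'')_-\big).$$

By (4.4), $0\le\psi(1)\le\eta/2+3K/(2Z)$. We fix $\rho=\rho(\Delta,\eta)$ so that $\psi(1)\le\eta$. With $h$ applied coordinatewise, define

$$f_x(u):=\Gamma_x(h(u))+\psi(u_x). \tag{4.5}$$

Property a) holds because all derivatives involved are bounded in terms of $\Delta$ and $\eta$. For b), put $D=\operatorname{diag}(h'(u_i))$. By (4.3), almost everywhere

$$\nabla^2F=D\,\nabla^2\Gamma\,D+\operatorname{diag}\big(\partial_i\Gamma\cdot h''(u_i)+\psi''(u_i)\big)\succeq\eta I.$$

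Finally, $F[U]=\Gamma(U)+\psi(1)|U|$, which gives c). □

THEOREM 4.5. *For a family $\mathcal G$ of finite graphs of degree at most $\Delta$, the following are equivalent.*

1) *$\mathcal G$ has property A.*

2) *For all $s$, $L$ and $\delta>0$ there is $k$ such that every model (1.1) on a graph of $\mathcal G$, with stencils $B_s(x)$, $L$-Lipschitz gradients $\nabla r_x$ and $\lambda\ge\lambda^*+\delta$, has a convex decomposition of order $k$.*

3) *Statement 2) holds for $s=4$.*

*When these hold, each convex term can be chosen to depend on a connected set of at most $k$ vertices.*

*Proof.* Assume 1), and let $m$ bound the size of a ball of radius $s$. A partition can split such a ball only by cutting an edge of a fixed spanning tree of it. If edges are cut with probability at most $\delta/(2m^2L)$, then stencils are split with probability at most $\delta/(2mL)$. Lemma 3.1 gives 2), with connected sets. Clearly 2) implies 3).

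Suppose that 1) fails. By Lemma 4.2 there is $\varepsilon\in(0,1)$ such that, for every $k$, some $G\in\mathcal G$ has $(\varepsilon,(\Delta+1)k)$-expanding weights $\omega$. On this graph take $F$ from Lemma 4.4 with $\eta=\varepsilon/(\Delta+1)$.

Edges and balls of radius one are small. For $g=F$, the left side of (4.2) is therefore at least $\omega(E)$, while the right side is at most

$$(1-\varepsilon)(1+\varepsilon)\,\omega(E)<\omega(E).$$

By Lemma 4.3, $F$ has no convex decomposition of order $k$.

Now $F$ is the model (1.1) with $b=0$, $\lambda=1$ and $r_x=f_x-u_x^2/2$. It satisfies $\lambda\ge\lambda^*+\eta$. Neither $\eta$ nor the Lipschitz constant depends on $k$, so 3) fails. □

**5. Deciding convexity.** We return to banks built from the penalty (2.1). Proposition 2.2 reduces their convexity to a question about patterns.

**5.1. Undecidability on the pixel lattice.** A *tiling system* consists of a finite set $\Sigma$ of letters, lists of allowed horizontal and vertical pairs, and four subsets of $\Sigma$ called left, right, bottom and top. A non-empty rectangle of letters is *admissible* if all adjacent pairs are allowed and the letters on each side belong to the corresponding subset. It is undecidable whether a given tiling system has an admissible rectangle [12, 19].

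LEMMA 5.1. *From a tiling system one can compute $q$ and rational positive semidefinite matrices $C_p$, indexed by 3 × 3 patterns, such that the matrices $M_\tau$ in (2.3) on $N\times N$ periodic images satisfy the following.*

a) *If there is no admissible rectangle, then $\lambda_{\max}(M_\tau)<9/2$ for all $N$ and $\tau$.*

b) *Otherwise, for every sufficiently large $N$, some $\tau$ has $\lambda_{\max}(M_\tau)>9/2$.*

*Proof.* A *symbol* consists of a letter, a direction (rightward or leftward), and four flags named left, right, bottom and top. Number the symbols $1,\dots,q$. Given $\tau$, call a pixel *good* if it obeys three rules.

1. For each flag that is set, its letter belongs to the corresponding subset.
2. If its right flag is unset, its right neighbor has the same direction, the same bottom and top flags, an unset left flag, and an allowed letter. The mirror rule applies if its left flag is unset.
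3. If its top flag is unset, its upper neighbor has the opposite direction, the same left and right flags, an unset bottom flag, and an allowed letter.

A rightward pixel is *leading* if its left flag is set and *trailing* if its right flag is set. For leftward pixels the roles are exchanged.

A good pixel that is not trailing sends an arc to the next pixel in its direction. A good trailing pixel sends an arc upwards if its top flag is unset, and is a *sink* otherwise. A good leading pixel with its bottom flag set is a *source*. Define

$$v^TM_\tau v=\sum_{x\to y}(v_x+v_y)^2+3\sum_{x\text{ source}}v_x^2+3\sum_{x\text{ sink}}v_x^2. \tag{5.1}$$

The contribution of $x$ is positive semidefinite and is determined by the 3 × 3 pattern centered at $x$. This defines $C_p$.

The head of a horizontal arc is not leading, and its direction identifies the tail. The head of a vertical arc is leading and has an unset bottom flag. Thus each pixel receives at most one arc, and a source receives none. The arcs divide the pixels into directed cycles and directed paths, possibly of length zero, and $M_\tau$ is block diagonal accordingly.

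On a cycle the largest eigenvalue is at most 4. On a path with values $v_0,\dots,v_n$, let $\sigma_0,\sigma_1\in\{0,1\}$ indicate whether it starts at a source and whether it ends at a sink. Direct expansion gives, on this block,

$$\frac92\|v\|_2^2-v^TM_\tau v=\frac12\sum_{i<n}(v_i-2v_{i+1})^2+3(1-\sigma_0)v_0^2+\Big(\frac32-3\sigma_1\Big)v_n^2. \tag{5.2}$$

This form is positive definite if $\sigma_1=0$. By reversing the path, it is also positive definite if $\sigma_0=0$. If $\sigma_0=\sigma_1=1$, it is negative at $v_i=2^{-i}$. It remains to relate source-to-sink paths to rectangles.

Lift such a path to $\mathbb Z^2$. All its pixels are good. It first traverses a row from a leading pixel to a trailing one. By rule 2, all bottom flags on this row are set, the top flags agree, and the left and right flags are set only at the respective ends. If the top flags are unset, rule 3 copies the left and right flags to the row above and reverses the direction. The path then traverses exactly that row. By induction it fills a rectangle, ending in a row whose top flags are set. Rules 1–3 make this rectangle admissible.

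Conversely, give an admissible rectangle its natural flags and alternating row directions, and place it in any sufficiently large image. Its pixels are good whatever the other symbols are, and they form a path from a source to a sink. □

THEOREM 5.2. *Fix $\lambda=27/2$. No algorithm decides, given a finite bank of 3 × 3 filters, whether the translation-invariant model (1.1) is convex on $N\times N$ periodic images for all $N$. This remains true under the promise that the model is either strictly convex for every $N$ or non-convex for all sufficiently large $N$.*

*Proof.* Apply Lemma 2.1 to the matrices of Lemma 5.1, and use Proposition 2.2 with $d=9$. If there is no admissible rectangle, then $\lambda_N^*<27/2$ for every $N$. Otherwise $\lambda_N^*>27/2$ for all large $N$. □

Thus $\lambda^*_\infty$ can be approximated to any accuracy, but the inequality $\lambda\ge\lambda^*_\infty$ cannot be decided. It follows that the margin in Theorem 3.2 cannot be removed.

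COROLLARY 5.3. *There is a bank of 3 × 3 filters such that $\mathcal J(\,\cdot\,;27/2)$ is strictly convex for every $N$, although for no $\ell\ge3$ is the functional with $N=2\ell$ a sum of convex functions on $\ell\times\ell$ windows.*

*Proof.* Let $Q=\{0,\dots,\ell-1\}^2$. An *$\ell$-certificate* for a tiling system assigns a positive semidefinite matrix $H_p$ to each pattern $p$ on $Q$, so that for $N=2\ell$ and all $\tau$,

$$\sum_xH_{\tau|_{x+Q}}=\tfrac92I-M_\tau, \tag{5.3}$$

where each matrix acts on its own window. Row $y$ of (5.3) involves only the square of side $2\ell-1$ centered at $y$. Hence (5.3) also holds for all $N\ge2\ell$, and so a certificate excludes admissible rectangles. For each $\ell$, the existence of a certificate is decidable by Tarski's theorem [25].

Suppose that the functional with $N=2\ell$ is a sum of convex functions on $\ell\times\ell$ windows. We may take $b=0$. Averaging over translations writes it as $\sum_xg(u|_{x+Q})$ with one convex $g$. Convolve this identity with a product of identical, sufficiently narrow smooth probability densities, and take Hessians at $u=\tau$. By Lemma 2.1 a), the Hessians of the smoothed $g$ form an $\ell$-certificate.

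If the corollary were false, every tiling system would therefore have either an admissible rectangle or a certificate. Searching for both in parallel would decide the tiling problem. □

**5.2. Hardness on graphs.** On general graphs the problem is hard even with a fixed margin. We use the PCP theorem in the following form [8]. There are constants $q,d$ and $\gamma,\kappa\in(0,1)$ for which the next problem is NP-hard.

The input is a $d$-regular multigraph whose Laplacian has spectral gap at least $\kappa$, with a constraint on the two labels in $\{1,\dots,q\}$ at each edge. One must distinguish satisfiable instances from those in which every labeling violates at least a fraction $\gamma$ of the constraints.

THEOREM 5.4. *There is a finite list of banks on $\mathbb R^2$ with the following property. For models on $d$-regular multigraphs with one listed bank on each edge, it is NP-hard to distinguish $\lambda^*=3d$ from $\lambda^*\le3d-\gamma\kappa/4$.*

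*Proof.* For each possible constraint apply Lemma 2.1, with the form $(v_1+v_2)^2$ on satisfying pairs and zero on the others. Then

$$2d\|v\|_2^2-v^TM_\tau v=\sum_{xy\in E}(v_x-v_y)^2+\sum_{xy\text{ violated}}(v_x+v_y)^2. \tag{5.4}$$

Thus $\lambda_{\max}(M_\tau)\le2d$, with equality for a satisfying labeling.

In the other case write $v=v'+v''$, with $v'$ constant and $v''$ of mean zero. The first sum in (5.4) is at least $\kappa\|v''\|_2^2$. Since $(A+B)^2\ge A^2/2-B^2$, the second is at least $\gamma d\|v'\|_2^2-2d\|v''\|_2^2$. Retaining only the fraction $\kappa/(4d)$ of the second sum bounds (5.4) below by $\gamma\kappa\|v\|_2^2/4$. The claim follows from Proposition 2.2. □

Take $\lambda=3d-\gamma\kappa/8$. Unless NP = coNP, no sound system of polynomial-size, efficiently checkable convexity proofs covers all those models in Theorem 5.4 that are strongly convex with modulus $\gamma\kappa/8$.

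**6. Examples.**

*Example 1.* The model of [6] has $r_x=\phi(\|(\nabla u)_x\|_2)$ with forward differences, and the condition obtained there is $\lambda>9a$. For periodic images, the convex three-pixel functions

$$\phi(\|(\nabla u)_x\|_2)+\frac a2\|(\nabla u)_x\|_2^2+\frac a2(u_x+u_{x+e_1})^2+\frac a2(u_x+u_{x+e_2})^2$$

sum to $\mathcal R(u)+4a\|u\|_2^2$. Multiples of a checkerboard show that convexity fails for $\lambda<8a$. Hence $\lambda^*_\infty=8a$, the value given by the spectral test (1.3).

That test is far from exact in general. Take all $C_p=0$ in Lemma 2.1, on 3 × 3 stencils. Then $\lambda^*_\infty=9$. In the bank constructed in the Appendix, each of the $q^9$ patterns contributes at least $9I$ to the right side of (1.3). The test therefore requires $\lambda\ge9q^9$.

*Example 2.* On a path with more than $3k$ vertices, unit weights are $(1/(6k),3k)$-expanding. So for every $k$, Lemmas 4.3 and 4.4 give a strongly convex model for signals, with nine-point stencils, that has no convex decomposition of order $k$. A convex quadratic with these stencils always has one of order nine, by Cholesky factorization. The chordal decomposition theorem [1, 14] thus has no global nonlinear analogue with order bounded in terms of the stencil alone.

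*Example 3.* Let $G$ be $\Delta$-regular on $n$ vertices, with $|\partial U|\ge\varepsilon\Delta|U|$ whenever $|U|\le n/2$, where $0<\varepsilon<1$. The functional $F$ in the proof of Theorem 4.5 has stencils of radius four and a condition number bounded in terms of $\Delta$ and $\varepsilon$. Yet every representation of $F$ as a finite sum of convex functions contains a term depending on more than $n/(2\Delta+2)$ pixels.

**7. Conclusions.** For local terms with Lipschitz gradients on graphs of bounded degree, property A is exactly the condition under which strong convexity can always be explained by convex terms of bounded order. On lattices and on meshes of bounded degree and genus, the local method of [6] therefore loses arbitrarily little once larger windows are allowed. For general filter banks, an exact algorithmic convexity condition valid for all image sizes does not exist. We have not determined whether the rate $1/\ell$ in (3.3) is optimal. Apart from the kinks mentioned in Section 3, our positive results do not cover unbounded curvature.

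## REFERENCES

[1] J. Agler, J.W. Helton, S. McCullough, and L. Rodman, Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra Appl.*, 1988, **107** : 101–149.

[2] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, and J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, *Math. Program.*, 2013, **137** : 453–476.

[3] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM*, 1994, **41** : 153–180.

[4] A. Blake and A. Zisserman, Visual Reconstruction, MIT Press, 1987.

[5] V.D. Blondel and J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.*, 2000, **41** : 135–140.

[6] R. Chan, A. Lanza, S. Morigi, and F. Sgallari, Convex non-convex image segmentation, *Numer. Math.*, 2018, **138** : 635–680.

[7] T.S. Cubitt, D. Pérez-García, and M.M. Wolf, Undecidability of the spectral gap, *Nature*, 2015, **528** : 207–211.

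[8] I. Dinur, The PCP theorem by gap amplification, *J. ACM*, 2007, **54(3)** : article 12.

[9] J. Eckstein and D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.*, 1992, **55** : 293–318.

[10] G. Elek, Uniform local amenability implies Property A, *Proc. Amer. Math. Soc.*, 2021, **149** : 2573–2577.

[11] G. Elek and Á. Timár, Strong almost finiteness, preprint, 2023.

[12] D. Giammarresi and A. Restivo, Two-dimensional languages, in Handbook of Formal Languages, vol. 3, Springer, 1997, 215–267.

[13] A. Goujon, S. Neumayer, and M. Unser, Learning weakly convex regularizers for convergent image-reconstruction algorithms, *SIAM J. Imaging Sci.*, 2024, **17** : 91–115.

[14] A. Griewank and Ph.L. Toint, On the existence of convex decompositions of partially separable functions, *Math. Program.*, 1984, **28** : 25–49.

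[15] M. Huska, A. Lanza, S. Morigi, and F. Sgallari, Convex non-convex segmentation of scalar fields over arbitrary triangulated surfaces, *J. Comput. Appl. Math.*, 2019, **349** : 438–451.

[16] J. Kari, Reversibility and surjectivity problems of cellular automata, *J. Comput. System Sci.*, 1994, **48** : 149–182.

[17] P. Klein, S.A. Plotkin, and S. Rao, Excluded minors, network decomposition, and multicommodity flow, in Proc. 25th ACM Symposium on Theory of Computing, 1993, 682–690.

[18] A. Lanza, S. Morigi, and F. Sgallari, Convex image denoising via non-convex regularization with parameter selection, *J. Math. Imaging Vision*, 2016, **56** : 195–220.

[19] M. Latteux and D. Simplot, Recognizable picture languages and domino tiling, *Theoret. Comput. Sci.*, 1997, **178** : 275–283.

[20] O. Melnyk and S. Neumayer, Data-driven regularization for inverse problems, arXiv:2610.40048, 2026.

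[21] P. Mester, Invariant monotone coupling need not exist, *Ann. Probab.*, 2013, **41** : 1180–1190.

[22] M. Nikolova, Estimation of binary images by minimizing convex criteria, in Proc. IEEE Int. Conf. Image Process., 1998, **2** : 108–112.

[23] H. Sako, Property A and the operator norm localization property for discrete metric spaces, *J. Reine Angew. Math.*, 2014, **690** : 207–216.

[24] I.W. Selesnick, A. Parekh, and I. Bayram, Convex 1-D total variation denoising with non-convex regularization, *IEEE Signal Process. Lett.*, 2015, **22** : 141–144.

[25] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[26] G. Yu, The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space, *Invent. Math.*, 2000, **139** : 201–240.

## APPENDIX

**Proof of Lemma 2.1.**

*Choice of the filters.* For each pattern $p$ we choose a separate index set $I_p$ and a rational representation

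$$I+C_p=\sum_{j\in I_p}a_j^0\,w_jw_j^T,\qquad 0<a_j^0\|w_j\|_2^2<\frac1m, \tag{A.1}$$

in which the matrices $w_jw_j^T$ span the symmetric matrices. To obtain it, subtract from $I+C_p$ a small multiple of the sum of a spanning family of such matrices. Apply the $LDL^T$ factorization to the positive definite remainder, and split every term into many equal copies.

By the spanning property, (A.1) survives small rational perturbations of the filters, after adjusting the coefficients. Write $p_j=p$ for $j\in I_p$. We may therefore assume the following.

(G1) $\langle w_j,p_j\rangle\ne0$, and $|\langle w_j,p\rangle|\ne|\langle w_j,p_j\rangle|$ for every pattern $p\ne p_j$.

(G2) Any $m$ filters are linearly independent.

(G3) For any $m+1$ distinct indices and any choice of $y_j\in\{p_j,-p_j\}$, the equations $\langle w_j,z\rangle=\langle w_j,y_j\rangle$ are inconsistent unless all $y_j$ coincide.

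Indeed, each condition follows from the non-vanishing of finitely many nonzero polynomials in the filters. For (G1), note that distinct patterns are never opposite. For (G3), use the determinant with rows $(w_j^T,\langle w_j,y_j\rangle)$. If $y_1\ne y_2$, it is nonzero when $w_1=w_2=y_1-y_2$ and $w_2,\dots,w_{m+1}$ form a basis.

*Choice of the parameters.* Let $E_p$ be the sum of $w_jw_j^T$ over those $j\notin I_p$ with $|\langle w_j,p\rangle|<|\langle w_j,p_j\rangle|$. Choose rational numbers $a_j^1$ with $\sum_{j\in I_p}a_j^1w_jw_j^T=E_p$. For a small rational $c>0$, set

$$a_j=a_j^0+c\,a_j^1,\qquad T_j=\frac{|\langle w_j,p_j\rangle|}{1+c/(2a_j)},\qquad T_{2,j}=\Big(1+\frac c{a_j}\Big)T_j.$$

For small $c$ we still have $0<a_j\|w_j\|_2^2<1/m$. By (2.1), the second derivative of the $j$-th penalty takes the successive values $c$, $-a_j$ and $0$. Its concave interval $(T_j,T_{2,j})$ contains $|\langle w_j,p_j\rangle|$ and has length $O(c)$.

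*Points near a pattern.* By (G1), there is $\delta\in(0,1/2)$ such that, for all small $c$, the filters outside $I_p$ contribute exactly $cE_p$ to the Hessian within distance $\delta$ of $\pm p$. In these two balls $\tau(z)=p$, and off the break hyperplanes

$$\nabla^2r(z)\succeq cE_p-\sum_{j\in I_p}a_jw_jw_j^T=-I-C_p.$$

Equality holds near $p$, where all filters of $I_p$ are in their concave intervals. This proves a), and b) in these balls.

*All other points.* Suppose that $m+1$ filters are in their concave intervals at $z$. Then $z$ solves one of the finitely many systems in (G3) with residual $O(c)$. The residual of an inconsistent linear system is bounded away from zero. So for small $c$ the points $y_j$ all equal one point $\pm p$, and by (G2) the point $z$ is at distance $O(c)<\delta$ from it.

Outside the balls, therefore, at most $m$ filters contribute negative curvature. This gives $\nabla^2r(z)\succeq-I\succeq-I-C_{\tau(z)}$, which completes b).

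Finally, a) and b) can be checked for a given bank by examining finitely many rational polyhedra. Enumerating all banks thus finds a suitable one. □

**Proof of Lemma 4.2.** Fix any weights $\omega\ge0$. As long as the current weights are not all zero, the hypothesis gives a set $U$ of at most $k$ vertices whose current boundary weight is less than $\varepsilon$ times its current volume. Discard from $U$ the vertices of zero current degree. Make the rest a block, and set the weights of all edges meeting it to zero.

The weight cut in this step is at most $2\varepsilon$ times the weight removed. When no weight remains, make the remaining vertices singletons and split all blocks into connected components. The resulting partition cuts total weight at most $2\varepsilon\,\omega(E)$.

Thus, against every probability distribution on the edges, some partition into connected blocks of at most $k$ vertices cuts a random edge with probability at most $2\varepsilon$. The minimax theorem for finite games gives a distribution on such partitions that cuts every edge with probability at most $2\varepsilon$. □
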